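\documentclass[11pt]{article}
\usepackage{amssymb,amsmath}
\usepackage[margin=1.1in]{geometry}

\newcommand{\rb}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newenvironment{proof}{\par\noindent{\bf Proof\ }}{\hfill\rule{1.5ex}{1.5ex}\par\medskip}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{Complexity of two-sided cutting-plane and simplicial methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a convex problem and its dual are accessible only through subgradients, a classical scheme stores the answers of both oracles and solves the linear program that they define. It is known as generalized polyhedral approximation, or as the double oracle method. We determine its worst-case complexity in every fixed dimension $p\geqslant 2$. It needs $\Theta(\eps^{-(p-1)/2})$ iterations to certify accuracy $\eps$, even when all subproblems have unique solutions. If only the more violated of the two answers is stored, the complexity drops to $\Theta(\log^{2p+1}(1/\eps))$. Discarding information thus gives an exponential speed-up. The polylogarithmic upper bound holds with the same exponent for any number of oracles. We also show that multi-cut decomposition can be exponentially slower than its single-cut version.
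\end{abstract}

\section{Introduction}

Large zero-sum games, Lagrangian relaxations and robust learning problems are often given through subroutines that compute best responses, that is, subgradients of convex functions. Bach~\cite{bach} showed that averaging the answers leads to a single algorithm, which reads as mirror descent on a problem and as conditional gradient on its dual. He also noted that the correspondence survives when averaging is replaced by optimization over all past answers: cutting planes~\cite{kelley} are dual to simplicial methods. These two methods approximate one function and need the other one explicitly. If both functions are known only through oracles, as in~\cite{bach}, then both have to be approximated. This gives generalized polyhedral approximation~\cite{by}, which game theorists call the double oracle method~\cite{mgb} and which underlies population-based training~\cite{psro}.

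The two-sided method is known to converge~\cite{adam,by}. A variant has been bounded exponentially in terms of combinatorial dimensions of the game~\cite{assos}, and there are exponential lower bounds for stochastic and extensive-form games of growing size~\cite{zs}. For the one-sided methods in dimension $p$, packing gives $O(\eps^{-p})$ iterations~\cite{lan}, and Nemirovski's example~\cite[Section XV.1.1]{hul} shows that a power of $1/\eps$ is needed if ties in the subproblems are broken badly. Linear rates are known in dimension one~\cite{radzik,mz}, and under strong convexity on polytopes, with constants that depend on their geometry~\cite{lj,zgu}. Central cutting-plane methods solve all these problems in $O(\log(1/\eps))$ oracle calls when $p$ is fixed~\cite{cjn,nor}. Our question is how the classical re-optimization scheme behaves.

With two or more oracles, two things change. The value of the subproblem need not be monotone, and one has to decide which answers to keep. Our main results are the following.
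\begin{itemize}
\item[(a)] Keeping both answers, as is usually done, takes $\Theta(\eps^{-(p-1)/2})$ iterations in the worst case (Props.~\ref{prop:fullup} and~\ref{prop:fulllow}).
\item[(b)] Keeping only the more violated answer takes $\Theta(\log^{2p+1}(1/\eps))$ iterations. With $m$ oracles, the upper bound has the same exponent and is polynomial in $m$ (Props.~\ref{prop:sel} and~\ref{prop:tight}).
\item[(c)] With two oracles on the same side, keeping both answers can be exponentially slower even if every stored cut is substantially violated (Prop.~\ref{prop:multi}).
\end{itemize}

To be precise, we use the notation of~\cite{bach} and study
\begin{equation}\label{eq:primal}
\min_x\ h(x)+f(Ax)\;=\;\min_{x\in K}\max_{y\in C}\ h(x)+y^\top Ax-f^\ast(y)\;=\;\max_{y}\ -h^\ast(-A^\top y)-f^\ast(y).
\end{equation}
We write ${\rm gap}(x,y)=h(x)+f(Ax)+h^\ast(-A^\top y)+f^\ast(y)$ for the duality gap, and $p$ for the \emph{rank} of $A$. There are two assumptions.
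\begin{itemize}
\item[--] \emph{Bounded domains}: $h$ and $f$ are closed proper convex functions, and the domains $K$ of $h$ and $C$ of $f^\ast$ are bounded. We let $\Omega=\sup |(y-y')^\top A(x-x')|$ over $x,x'\in K$ and $y,y'\in C$.
\item[--] \emph{Blocks and oracles}: $h(x)=\sum_i h_i(x^i)$ and $f^\ast(y)=\sum_j f_j^\ast(y^j)$ for some partitions of the variables, with $m\geqslant2$ blocks in total. Subgradients and values of each $h_i^\ast$ and each $f_j$ can be computed.
\end{itemize}
A \emph{normalized game} is a problem with $m=2$, with $A$ the identity of $\rb^p$, and with $K$ and $C$ in the unit Euclidean ball.

\paragraph{Atoms and gains}
An \emph{atom} $a=(v_a,c_a)$ of a block is a point of the epigraph of $h_i$ or $f^\ast_j$, and $c_a$ is its \emph{cost}. A \emph{profile} $\lambda$ consists of one finitely supported probability distribution on atoms per block. Its means define $x\in K$ and $y\in C$. We set $z=(Ax,A^\top y)$ and $c(\lambda)=\sum_a\lambda_ac_a$. The \emph{score} of an atom is
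$$
\pi_a(z)=v_a^\top (Ax)^j-c_a\ \ \mbox{ in the block } f_j^\ast,\qquad
\pi_a(z)=-v_a^\top (A^\top y)^i-c_a\ \ \mbox{ in the block } h_i .
$$
An atom is thus also a cut, i.e., an affine minorant of $f_j$ or $h_i^\ast$. Its \emph{gain} $\Delta_a(\lambda)$ is its score minus the $\lambda$-average of the scores in its block. The oracle of a block returns a \emph{best response}, that is, an atom of maximal gain. For two profiles, the definitions give
\begin{equation}\label{eq:skew}
\Phi(\lambda,\lambda'):=\sum_a\lambda'_a\Delta_a(\lambda)=y'^\top Ax-y^\top Ax'+c(\lambda)-c(\lambda')=-\Phi(\lambda',\lambda).
\end{equation}

\paragraph{The algorithm}
Each block starts with a nonempty compact set of stored atoms. An \emph{equilibrium} is a profile supported on stored atoms at which no stored atom has positive gain. Equivalently, it is a saddle point of the restriction of Eq.~(\ref{eq:primal}) to mixtures of stored atoms, which is a linear program when these are finitely many. Iteration $t\geqslant1$ has three steps.
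\begin{enumerate}
\item Compute an equilibrium $\lambda_t$, with means $(x_t,y_t)$. If there are several, take one whose vector $z_t$ has least Euclidean norm.
\item Compute a best response in every block. Let $\gamma_t$ be the largest of their gains and $\Gamma_t$ the sum. Stop if $\Gamma_t\leqslant\eps$.
\item Under the \emph{full rule}, store all best responses. Under the \emph{selective rule} with parameter $\theta\in(0,1]$, store a nonempty set of best responses, each with gain at least $\theta\gamma_t$.
\end{enumerate}
The stopping test is a certificate, since $\Gamma_t=f(Ax_t)+h^\ast(-A^\top y_t)+c(\lambda_t)\geqslant{\rm gap}(x_t,y_t)$ by Jensen's inequality. We count the iterations completed before stopping. Worst cases are taken over problems and initial atoms.

\section{Examples}

\subsection{Two-sided formulations}
\begin{itemize}
\item[--] \emph{Zero-sum games}: a payoff matrix of rank $p$, of any size, has entries $\bar y_j^\top\bar x_i$ with $\bar x_i,\bar y_j\in\rb^p$. Pure strategies are atoms of cost zero, and the full rule is the double oracle method~\cite{mgb}. Polynomial games of bounded degree in a fixed number of variables are also of this form.
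\item[--] \emph{Regularized problems}: in~\cite{bach}, $h$ is $\mu$-strongly convex and accessed through $(h^\ast)'$. If $R$ is the diameter of $A^\top C$, the answers of this oracle lie in a set of diameter at most $R/\mu$. Restricting $h$ to its closed convex hull gives $\Omega\leqslant R^2/\mu$.
\end{itemize}

\subsection{One-sided formulations}
If $h$ is continuous on a compact domain, we may store its whole graph at the start. Its best responses then have zero gain, and $h$ is treated exactly. The same applies to $f^\ast$. With a single remaining oracle, the two rules coincide and we recover the cutting-plane and simplicial methods. With several oracles, the rules differ.
\begin{itemize}
\item[--] \emph{Stochastic programming}: the functions $f_j$ are the costs of the scenarios. The full rule is the multi-cut method~\cite{bl}, while the single-cut method treats $\sum_jf_j$ as one block.
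\item[--] \emph{Dantzig--Wolfe decomposition}~\cite{dw}: the blocks $h_i$ are subproblems coupled by $p$ linear constraints, whose multipliers are confined to a box $C$. The full rule generates one column per subproblem. The selective rule with $\theta=1$ generates a column of most negative reduced cost.
\end{itemize}

\section{Selective rule}
\label{sec:sel}

The next proposition needs neither smoothness nor strong convexity, and the problem enters only through $p$, $m$ and $\Omega$.

\begin{proposition}[Convergence with the selective rule]\label{prop:sel}
Let $0<\eps\leqslant\Omega$ and $d=p+2$. The selective rule stops after at most $(N+1)^{2p+1}$ iterations, where
$$
N=m\Big(1+\frac{8md^2}{\theta}\Big)^{d}\Big(1+d\log_2\frac{m\Omega}{\eps}\Big).
$$
\end{proposition}

The proof uses no potential function. It shows that few cuts are nearly flat on the iterates that precede them, and that each iteration can be identified by $2p+1$ such cuts.

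\medskip
\begin{proof}
Assume that $\Gamma_t>\eps$, and hence $\gamma_t>\eps/m$, for $t=1,\dots,T$. An atom stored at the end of iteration $s$ is said to be \emph{born} at $s$. For these atoms and for $\tau\leqslant T$, let $G_{a\tau}=\Delta_a(\lambda_\tau)/\gamma_\tau$. If $a$ is born at $s$, then
\begin{equation}\label{eq:G}
G_{as}\geqslant\theta,\qquad G_{a\tau}\leqslant0\ \mbox{ for }\tau>s,\qquad -m\Omega/\eps\leqslant G_{a\tau}\leqslant1\ \mbox{ for all }\tau .
\end{equation}
For the lower bound, note that $\pi_a-\pi_{a'}$ is nonnegative at $z_s$ for each atom $a'$ of the same block, and varies by at most $\Omega$ between $z_s$ and $z_\tau$. Moreover, the rows of $G$ in a given block form a matrix of rank at most $d$. Indeed, $\Delta_a(\lambda_\tau)$ is the sum of a bilinear term of rank at most $p$, a function of $a$, and a function of $\tau$.

\emph{Records.} Let $\kappa=2md$. Given $b\geqslant1$, call a time $s\in[b,T]$ a \emph{$b$-record} if some atom $a$ born at $s$ has $|G_{a\tau}|\leqslant\kappa$ for all $\tau\in[b,s]$. Fix $b$ and a block, and consider the square submatrix of $G$ indexed by the atoms of the block with this property and by their birth times. By Eq.~(\ref{eq:G}), it satisfies the assumptions of Lemma~\ref{lemma:count} (stated at the end of this section) with $B=m\Omega/\eps$. Summing over blocks, there are at most $N$ $b$-records for each $b$.

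\emph{Supports.} Lemma~\ref{lemma:ties} provides perturbed equilibria $\lambda_t^\eta$ and gains $\Delta^\eta_a$, for $t\leqslant T+1$ and small $\eta>0$. The numbers $G^\eta_{a\tau}=\Delta_a^\eta(\lambda^\eta_\tau)/\gamma_\tau$ tend to $G_{a\tau}$ as $\eta\to0$. Fix $t\in\{2,\dots,T+1\}$. Atoms already stored at iteration $b$ have nonpositive gains at $\lambda^\eta_\tau$ for $\tau\geqslant b$. Removing them from the inequality of Lemma~\ref{lemma:ties}(ii) gives
\begin{equation}\label{eq:window}
\sum_{a\ {\rm born\ in}\ [b,t-1]}\lambda^\eta_{t,a}\,G^\eta_{a\tau}\geqslant0\qquad\mbox{ whenever } 1\leqslant b\leqslant\tau\leqslant t-1.
\end{equation}
The support of $\lambda_t^\eta$ has at most $m+2p$ atoms. In each block, designate one atom of largest weight as \emph{heavy}, and call the other atoms of the support \emph{light}. There are at most $2p$ light atoms in total, so heavy atoms have weight at least $1/(2p+1)$. Since finitely many atoms are born, we may let $\eta\to0$ along a sequence on which each of them is always heavy, always light, or always outside the support.

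\emph{Heavy atoms give $1$-records.} The weights sum to $m$ and $G\leqslant1$. If a heavy atom $a$ is not an initial atom, Eq.~(\ref{eq:window}) with $b=1$ gives in the limit $G_{a\tau}\geqslant-m(2p+1)\geqslant-\kappa$ for all $\tau\leqslant t-1$. Its birth time is therefore a $1$-record.

\emph{Every window gives a record.} Let $b\leqslant t-1$. For each block, consider the columns $\tau\in[b,t-1]$ of its submatrix of $G$, and choose among them a basis of their span with maximal volume. By Cramer's rule, each of these columns is a combination of the chosen ones with coefficients in $[-1,1]$. Let $U$ be the set of all chosen times, so that $|U|\leqslant md$.

Sum Eq.~(\ref{eq:window}) over $\tau\in U$. At least one weight in the sum is positive, by Lemma~\ref{lemma:ties}(iv). Hence some atom $a$ of the support, born in $[b,t-1]$, has $\sum_{\tau\in U}G^\eta_{a\tau}\geqslant0$. The same atom works for infinitely many $\eta$ in our sequence, so $\sum_{\tau\in U}G_{a\tau}\geqslant0$. As $G\leqslant1$, this implies $\sum_{\tau\in U}|G_{a\tau}|\leqslant2|U|\leqslant\kappa$, and thus $|G_{a\tau}|\leqslant\kappa$ on all of $[b,t-1]$. The birth time of $a$ is a $b$-record.

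\emph{Encoding.} Let $s_0$ be the latest birth time of a heavy atom, or $0$ if all heavy atoms are initial. As long as $s_k<t-1$, apply the previous step with $b=s_k+1$. It gives an $(s_k+1)$-record $s_{k+1}\in[s_k+1,t-1]$, which is the birth time of an atom of the support. The atoms found in this way are distinct, and they are light because they are born after $s_0$. Hence $s_k=t-1$ for some $k\leqslant2p$.

The sets of records do not depend on $t$. There are at most $N+1$ choices for $s_0$. At each of the $2p$ later stages, we either stop or choose one of at most $N$ records. Since every element of $\{1,\dots,T\}$ is reached by such a sequence, $T\leqslant(N+1)^{2p+1}$.
\end{proof}

The exponent cannot be lowered. The construction is given in Appendix~\ref{app:tight}.

\begin{proposition}[Lower bound for the selective rule]\label{prop:tight}
Let $p\geqslant2$ and $\theta\in(0,1]$. There is $c>0$ such that, for all small $\eps$, some polyhedral normalized game with finitely many initial atoms forces the selective rule to make at least $c\log^{2p+1}(1/\eps)$ iterations.
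\end{proposition}

We now prove the two lemmas. The first one handles degenerate subproblems by Tikhonov regularization. Write $z=\sum_a\lambda_az_a$, where $z_a$ is the contribution of the atom $a$ to $(Ax,A^\top y)$. Replacing the scores by $\pi_a(z)-\eta\, z^\top z_a$ defines perturbed gains $\Delta_a^\eta$ and \emph{$\eta$-equilibria}.

\begin{lemma}\label{lemma:ties}
Suppose that the selective rule completes $T$ iterations. For $t\leqslant T+1$ and $\eta>0$, the atoms stored at iteration $t$ have an $\eta$-equilibrium $\lambda_t^\eta$ such that:
\begin{itemize}
\item[(i)] its support has at most $m+2p$ atoms;
\item[(ii)] $\sum_a\lambda^\eta_{t,a}\Delta^\eta_a(\lambda^\eta_\tau)\geqslant0$ for all $\tau\leqslant t$;
\item[(iii)] $\Delta_a^\eta(\lambda_t^\eta)\to\Delta_a(\lambda_t)$ as $\eta\to0$, for every atom $a$;
\item[(iv)] if $t\geqslant2$ and $\eta$ is small, its support contains an atom born at $t-1$.
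\end{itemize}
\end{lemma}

\begin{proof}
The means and average costs of mixtures of stored atoms range over compact convex sets. The $\eta$-equilibria are the saddle points of the restricted problem after $\frac\eta2\|Ax\|^2-\frac\eta2\|A^\top y\|^2$ is added to the payoff, so they exist by the minimax theorem. Any profile with the same $z$ as an $\eta$-equilibrium, and supported within its support, is again an $\eta$-equilibrium. These profiles form a polytope defined by nonnegativity and at most $m+2p$ independent equations. A vertex of it satisfies (i).

Let $\Phi^\eta(\lambda,\lambda')=\sum_a\lambda_a'\Delta^\eta_a(\lambda)=\Phi(\lambda,\lambda')-\eta z^\top(z'-z)$. By Eq.~(\ref{eq:skew}),
\begin{equation}\label{eq:mono}
\Phi^\eta(\lambda,\lambda')+\Phi^\eta(\lambda',\lambda)=\eta\|z-z'\|^2 .
\end{equation}
For $\tau\leqslant t$, the atoms of $\lambda_\tau^\eta$ are stored at iteration $t$, so $\Phi^\eta(\lambda^\eta_t,\lambda^\eta_\tau)\leqslant0$. This gives (ii). Eq.~(\ref{eq:mono}) also shows that all $\eta$-equilibria of iteration $t$ share the same vector $z_t^\eta$.

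We have $\Phi^\eta(\lambda_t^\eta,\lambda_t)\leqslant0$ and $\Phi(\lambda_t^\eta,\lambda_t)=-\Phi(\lambda_t,\lambda_t^\eta)\geqslant0$. Thus $(z_t^\eta)^\top(z_t-z_t^\eta)\geqslant0$, and $\|z_t^\eta\|\leqslant\|z_t\|$. By compactness, every limit point of $z_t^\eta$ comes from an equilibrium. The vectors $z$ of equilibria form a convex set, whose element of least norm is $z_t$. Hence $z_t^\eta\to z_t$. At an equilibrium or $\eta$-equilibrium, the average score in a block equals the largest stored score, which is continuous in $(z,\eta)$. This gives (iii).

If (iv) failed, $\lambda_t^\eta$ would be an $\eta$-equilibrium of iteration $t-1$, and would therefore have the same gains as $\lambda^\eta_{t-1}$. By (iii), for small $\eta$ an atom born at $t-1$ would have positive gain at $\lambda_t^\eta$, although it is stored.
\end{proof}

The second lemma combines a packing argument with the basis exchanges used to compute barycentric spanners~\cite{ak}.

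\begin{lemma}\label{lemma:count}
Let $G$ be an $n\times n$ matrix of rank at most $d$, with entries in $[-B,B]$, and let $B,\kappa\geqslant1$. Assume that $G_{ii}\geqslant\theta>0$, that $G_{ij}\leqslant0$ for $j>i$, and that $|G_{ij}|\leqslant\kappa$ for $j\leqslant i$. Then $n\leqslant(1+4d\kappa/\theta)^d(1+d\log_2B)$.
\end{lemma}

\begin{proof}
We may assume that the span $E$ of the columns has dimension $d$. Let $D=E\cap[-1,1]^n$, and start from a basis of $E$ of maximal volume among those contained in $D$. Scan the columns from left to right. Whenever a column has a coefficient of absolute value larger than $2$ in the current basis, exchange it with the corresponding basis vector. Each exchange more than doubles the volume. All vectors lie in $BD$, so there are at most $d\log_2B$ exchanges.

Group the indices $j$ according to the basis $e_1,\dots,e_d$ in force just after column $j$ is scanned. In a given group, all columns have coefficients in $[-2,2]$. Each $e_k$ belongs to $D$ or is a column whose index is at most the first index of the group. Hence its entries satisfy $|e_k(i)|\leqslant\kappa$ for all $i$ in the group. For $i<j$ in the group,
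$$
\theta\leqslant G_{jj}-G_{ij}\leqslant2d\max_k|e_k(j)-e_k(i)| .
$$
The points $(e_k(i))_{k\leqslant d}\in[-\kappa,\kappa]^d$ are thus $\theta/(2d)$-separated in the sup norm. A group therefore has at most $(1+4d\kappa/\theta)^d$ elements.
\end{proof}

\section{Full rule}

The full rule stores cuts whose gain is much smaller than $\gamma_t$, so the first inequality in Eq.~(\ref{eq:G}) is lost. We show that such cuts can steer the iterates through a fine net of a sphere, and that nothing worse can happen.

\paragraph{Double oracle method}
The upper bound adapts the argument of Dudley~\cite{dudley} and Bronshtein and Ivanov~\cite{bi} for approximating convex bodies by polytopes.

\begin{proposition}[Convergence with the full rule]\label{prop:fullup}
Let $p\geqslant2$ and $\eps\in(0,1]$. On a normalized game, the full rule stops after $O(\eps^{-(p-1)/2})$ iterations, however equilibria are chosen. The constant depends only on~$p$.
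\end{proposition}

\begin{proof}
For $t\geqslant2$, each block has stored a best response, so $\Gamma_t\leqslant2\Omega\leqslant8$. By summing over dyadic values of $\eta$, it suffices to show that $O(\eta^{-(p-1)/2})$ iterations have $\Gamma_t\in(\eta,2\eta]$. By symmetry, we only count those at which the best response $\bar y_t$ of the maximizing block has gain larger than $\eta/2$.

Let $y_\ast$ be dual optimal, and let $\varphi(x)=f(x)+f^\ast(y_\ast)-y_\ast^\top x$. The Fenchel--Young inequality gives $0\leqslant\varphi(x_t)\leqslant{\rm gap}(x_t,y_\ast)\leqslant2\eta$. Split the iterations into $16$ groups in which $\varphi(x_t)$ varies by at most $\eta/8$. The vector $g_t=\bar y_t-y_\ast$ is a subgradient of $\varphi$ at $x_t$, and $\|g_t\|\leqslant2$. For $s<t$, the cut $\bar y_s$ is stored at iteration $t$, so $\varphi(x_s)+g_s^\top(x_t-x_s)\leqslant\varphi(x_t)-\eta/2$. Within a group, we obtain
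$$
g_s^\top(x_s-x_t)\geqslant3\eta/8\ \ \mbox{ for } s<t,\qquad g_t^\top(x_s-x_t)\leqslant\eta/8\ \ \mbox{ for all } s,t .
$$
In particular, $\|g_s\|\geqslant3\eta/16$ except for the last index of the group, which we discard.

Split again according to $\|g_t\|\in(\sigma,2\sigma]$, with $\sigma\leqslant1$ dyadic, and put $\delta=\eta/(16\sigma)\leqslant1$ and $\nu_t=g_t/\|g_t\|$. In such a subgroup, $\nu_s^\top(x_s-x_t)\geqslant3\delta$ for $s<t$, and $\nu_t^\top(x_s-x_t)\leqslant2\delta$ for all $s,t$. The points $w_t=x_t+\nu_t$ thus satisfy, for $s\neq t$,
$$
\|w_s-w_t\|^2\geqslant4(\nu_s-\nu_t)^\top(x_s-x_t)\geqslant4\delta .
$$
Their distances to the convex hull $H$ of the points $x_t$ of the subgroup lie in $[1-2\delta,1]$. The open balls of radius $\sqrt\delta$ around them are therefore disjoint and contained in $\{1-3\sqrt\delta\leqslant{\rm dist}(\cdot,H)\leqslant1+\sqrt\delta\}$. Since $H$ lies in the unit ball, this set has volume $O(\sqrt\delta)$ by Steiner's formula. The subgroup thus has $O((\sigma/\eta)^{(p-1)/2})$ elements, and we conclude by summing over $\sigma$.
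\end{proof}

The lower bound cuts small caps from a ball, like Nemirovski's example~\cite{hul}. There, the caps are visited through a choice among tied minimizers. Here there are no ties, and the other player's best responses force the visits.

\begin{proposition}[Lower bound for the full rule]\label{prop:fulllow}
Let $p\geqslant2$. There is $c>0$ such that, for all small $\eps$, some polyhedral normalized game with five initial atoms forces the full rule to make at least $c\,\eps^{-(p-1)/2}$ iterations. At each of them, the equilibrium and both best responses are unique, and $x_t$ is not $\eps$-optimal.
\end{proposition}

\begin{proof}
\emph{A long path.} For small $\delta$, there are unit vectors $q_{-3},\dots,q_{T+2}$, at mutual distances at most $1/10$, with $T\geqslant c'\delta^{-(p-1)}$ for some $c'>0$ depending only on $p$, such that
$$
\|q_{t+1}-2q_t+q_{t-1}\|\leqslant\frac{\delta}{1000},\qquad 1.9\,\delta\leqslant\|q_{t+2}-q_t\|\leqslant2\delta,\qquad\|q_s-q_t\|\geqslant3\delta\ \mbox{ if }|s-t|\geqslant4.
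$$
To obtain them, take a Hamiltonian path in the grid of mesh $L\delta$ in a small fixed cube around $0\in\rb^{p-1}$. Round its corners by circular arcs of radius $L\delta/4$, lift it to the sphere by $w\mapsto(w,\sqrt{1-\|w\|^2})$, and sample it at arclength intervals $\delta$. The curve has curvature $O(1/(L\delta))$, and two of its points at arclength at least $L\delta/10$ are at distance at least a constant times $L\delta$. The three properties follow when $L$ is a large constant.

\emph{The game.} Put $\nu_t=(-1)^tq_t$, and $\bar x_t=-7\nu_{t-3}$ for $0\leqslant t\leqslant T+2$. For $t\geqslant1$, the point
$$
\tfrac37\bar x_{t-1}+\tfrac47\bar x_t=(-1)^t(4q_{t-3}-3q_{t-4})
$$
is within $6\delta/1000$ of $\nu_t$, because $q_t-4q_{t-3}+3q_{t-4}$ is a sum of second differences with coefficients $1,2,3$. The direction of the segment $[\bar x_{t-1},\bar x_t]$ is within $O(\delta)$ of $\nu_t$. The segment therefore meets the unit sphere at a point $x_t$ with $\|x_t-\nu_t\|\leqslant\delta/10$.

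For $-1\leqslant t\leqslant T$, let $W_t(x)=\nu_t^\top(x-x_{t+2})$. On the unit sphere, $W_t(x)=\frac12\|\nu_t-x_{t+2}\|^2-\frac12\|\nu_t-x\|^2$. The distance $\|\nu_s-x_t\|$ lies in $[1.8\,\delta,2.1\,\delta]$ if $s=t\pm2$, and is at least $2.9\,\delta$ if $s\notin\{t,t\pm2\}$. Hence
\begin{equation}\label{eq:walls}
W_t(x_t)>1.6\,\delta^2,\quad W_{t+2}(x_t)<0.6\,\delta^2,\quad W_{t-2}(x_t)=0,\quad W_s(x_t)<0\ \mbox{ for all other }s.
\end{equation}
Let $f=\max\{0,W_{-1},\dots,W_T\}$. Let $h$ be the convex envelope of the values $h(\bar x_t)=\eta^t$, where $\eta>0$ is small compared with all previous quantities. The initial atoms are $\bar x_0,\bar x_1$ and the cuts $0,W_{-1},W_0$.

\emph{The run.} Assume that at iteration $t\leqslant T$ the stored atoms are $\bar x_0,\dots,\bar x_t$ and $0,W_{-1},\dots,W_{t-1}$. Let the minimizing block mix $\bar x_{t-1}$ and $\bar x_t$ so as to obtain $x_t$. Let the maximizing block put weight
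$$
\omega_t=\frac{\eta^{t-1}-\eta^t}{\nu_{t-2}^\top(\bar x_t-\bar x_{t-1})}\in\Big[\frac{\eta^{t-1}}{15},\frac{\eta^{t-1}}{13}\Big]
$$
on $W_{t-2}$ and the rest on $0$, so that $y_t=\omega_t\nu_{t-2}$. By Eq.~(\ref{eq:walls}), $0$ and $W_{t-2}$ are the only stored cuts of maximal score, and $W_t$ is the unique best response.

The score of $\bar x_s$, divided by $\omega_t$, is $7\nu_{t-2}^\top\nu_{s-3}-\eta^s/\omega_t$. It is the same for $s=t-1$ and $s=t$, by the choice of $\omega_t$. As $\eta\to0$, it tends to $-\infty$ for $s\leqslant t-2$, and to $7\nu_{t-2}^\top\nu_{s-3}$ for $s\geqslant t$. Thus $\bar x_{t-1}$ and $\bar x_t$ are the only stored atoms of maximal score, and $\bar x_{t+1}$ is the unique best response.

Our profile is therefore an equilibrium. Saddle points are interchangeable, so any other equilibrium uses only the same four atoms and satisfies the same two indifference equations, which determine the weights. The full rule stores $W_t$ and $\bar x_{t+1}$, and the induction continues.

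Finally, $h(x_t)+f(x_t)>1.6\,\delta^2$, whereas $h+f\leqslant\eta$ at the midpoint of $[\bar x_1,\bar x_2]$. Dividing $x$ and all payoffs by $7$ gives a normalized game, and we take $\eps=\delta^2/7$.
\end{proof}

\paragraph{Multi-cut method}
In the previous example, the gains of one player are very small, and one might hope that a fixed tolerance for storing cuts would repair the full rule. In general it does not. The next example has small integer data, and it relies on a space-filling curve to imitate the identity matrix in constant rank.

\begin{proposition}[Lower bound for the multi-cut method]\label{prop:multi}
For every $T$, there are a polytope $K\subset\rb^{162}$, a linear function $h$ on $K$, and maxima of linear functions $f_0,f_1$, all with integer vertices and coefficients of size $O(T^2)$, with the following property. When $h+f_0+f_1$ is minimized with $h$ treated exactly and one initial cut for each of $f_0,f_1$, the full rule makes $T$ iterations in which the minimizer and the two new cuts are unique, and both cuts have gain at least $3$.
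\end{proposition}

On the same instance, Prop.~\ref{prop:sel} shows that the selective rule and the single-cut method both reach $\Gamma_t\leqslant1$ in $(\log T)^{O(1)}$ iterations.

\medskip
\begin{proof}
Let $u_{-1},u_0,u_1,\ldots\in\mathbb{Z}^2$ be the successive points of a discrete Hilbert curve started at the origin. They satisfy $1\leqslant\|u_i-u_j\|^2\leqslant20|i-j|$ for $i\neq j$, since two indices at distance at most $4^k$ give points in equal or adjacent squares of side $2^k$. Let $\chi(t,s)$ be the indicator of $s\equiv t$ modulo $40$, and set
$$
P(t,s)=\chi(t,s)\,\|u_{\lfloor s/40\rfloor}-u_{\lfloor t/40\rfloor}\|^2,\qquad J(t,s)=\chi(t,s)-P(t,s).
$$
Then $J(t,t)=1$, and $-|s-t|/2\leqslant-P(t,s)\leqslant J(t,s)\leqslant0$ for $s\neq t$. For $-1\leqslant t\leqslant T$ and $1\leqslant s\leqslant T$, define
$$
e_t(s)=\begin{cases}3J(t,s)&\mbox{if $s-t$ is even},\\ 2(t+1-s)+3\big[1-J(t+1,s)+P(t-1,s)\big]&\mbox{if $s-t$ is odd}.\end{cases}
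$$
For $t\geqslant1$, let $d_t(s)=\Lambda J(t,s)$, where $\Lambda=1+\max_{t,s}e_t(s)=O(T)$.

Let $x_s\in\mathbb{Z}^{162}$ list the vectors $\chi(r,s)\,(1,u_{\lfloor s/40\rfloor},\|u_{\lfloor s/40\rfloor}\|^2)$ for $r=0,\dots,39$, followed by $s1_{s\ \rm even}$ and $s1_{s\ \rm odd}$. Then $e_t(s)$, $d_t(s)$ and $h(x_s)=2s$ are linear functions of $x_s$ with integer coefficients of size $O(T^2)$. Let $K={\rm conv}\{x_1,\dots,x_T\}$. For $j\in\{0,1\}$, let $f_j$ be the maximum of the functions $e_t$ with $t\equiv j$ and $d_t$ with $t\not\equiv j$ modulo $2$. The initial cuts are $e_{-1}$ and $e_0$.

We have $e_t(t+1)=e_t(t+2)=0$, and $e_t(s)\leqslant0$ for all $s>t$. The latter is clear when $k=s-t$ is even. For odd $k\geqslant3$, we have $e_t(s)\leqslant5-2k+3P(t+1,s)+3P(t-1,s)$. At most one of the last two terms is nonzero. This requires $k\geqslant39$, and that term is then at most $3(k+1)/2$, so the sum is negative.

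Assume that the cuts stored at iteration $t$ are those with index less than $t$. Both models then vanish at $x_t$, and their sum is at least $e_{t-1}+e_{t-2}$ everywhere. Direct substitution gives
$$
h(x_s)-h(x_t)+e_{t-1}(s)+e_{t-2}(s)=\begin{cases}3\big[1-J(t,s)\big]+3\chi(t-2,s)&\mbox{if $s-t$ is even},\\1+3P(t-3,s)&\mbox{if $s-t$ is odd}.\end{cases}
$$
This is zero for $s=t$ and positive otherwise, so $x_t$ is the unique minimizer of the subproblem. In the block with the parity of $t$, the cut $e_t$ has value $3$ at $x_t$ and all others are nonpositive. In the other block, $d_t$ has value $\Lambda\geqslant4$, which exceeds all others. The full rule stores $e_t$ and $d_t$, and the induction continues.
\end{proof}

\section{Discussion}

We close with some consequences and limits of these results.
\begin{itemize}
\item[--] \textbf{Which answers to keep}: The two rules call the same oracles at each iteration, and the full rule builds the tighter models from a given state. Its worst case is nevertheless exponentially larger. Discarding answers whose gain is below a fixed fraction of the best gain is enough to avoid this.
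\item[--] \textbf{Many blocks}: The exponent $2p+1$ does not depend on $m$, because all but $2p$ blocks use a single atom, as in the Shapley--Folkman lemma. With a fixed number of coupling constraints, selective Dantzig--Wolfe decomposition thus takes a number of iterations polynomial in $m$ and $\log(\Omega/\eps)$.
\item[--] \textbf{Dependence on the dimension}: The constant in Prop.~\ref{prop:sel} is $(mp/\theta)^{O(p^2)}$. Our bounds are sharp in $\eps$ for fixed $p$, and we have not determined the joint dependence. They give no useful guarantee in high dimension, where the dimension-free rates of~\cite{bach} remain the relevant ones.
\item[--] \textbf{Tolerances and initialization}: Prop.~\ref{prop:multi} has two oracles on the same side. We do not know whether a fixed tolerance makes the two-player method polylogarithmic when it starts from one atom per player. We also do not know whether the exponent in Prop.~\ref{prop:tight}, whose proof uses many initial atoms, is attained from such a start.
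\end{itemize}

\appendix

\section{Lower bound for the selective rule}
\label{app:tight}

We prove Prop.~\ref{prop:tight}. One player will make $n^{p+1}$ moves, and before each of them the other player will make $n^p$ moves. All data will be rational numbers with $O(n)$ bits, with constants depending on $p$ and $\theta$.

Call the last coordinate of $\rb^k$ the \emph{height}. A \emph{staircase} of length $T$ is a finite family of affine functions on $\rb^k$, divided into \emph{walls} and \emph{steps} $\ell_1,\dots,\ell_T$, such that:
\begin{itemize}
\item[--] every function has a negative coefficient on the height;
\item[--] for $t\leqslant T+1$, the height has a unique minimizer $\xi_t$ on the set where all walls and $\ell_1,\dots,\ell_{t-1}$ are nonpositive;
\item[--] for $t\leqslant T$, we have $\ell_t(\xi_t)>0$ and $\ell_t(\xi_t)>\ell_s(\xi_t)$ for all $s\neq t$.
\end{itemize}
The staircase is \emph{monic} if all coefficients on the height equal $-1$.

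We use exact penalization in the following form. For small $\tau>0$, the point $\xi_t$ is the unique minimizer of
\begin{equation}\label{eq:pen}
\tau\cdot{\rm height}+\max\{0,\ {\rm walls},\ \ell_1,\dots,\ell_{t-1}\}.
\end{equation}
Indeed, it suffices that $1/\tau$ exceed the sum of a set of Lagrange multipliers of the linear program defining $\xi_t$.

We will choose a parameter ``small'' a bounded number of times. With $O(n)$-bit data in fixed dimension, vertices and basic multipliers have $O(n)$ bits by Cramer's rule. Each smallness requirement is then a strict polynomial inequality of bounded degree with $O(n)$-bit coefficients, valid for all small positive values of the parameter. A value $2^{-O(n)}$ therefore satisfies all of them, and the data keep $O(n)$ bits.

\begin{lemma}\label{lemma:stair}
For each $k\geqslant2$, there is a staircase in $\rb^k$ of length at least $n^k$ with $O(n)$-bit data. It can be taken monic if $k\geqslant3$.
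\end{lemma}

\begin{proof}
\emph{The plane.} Use coordinates $(s,r)$. For $j=-n,\dots,-1$, let $\nu_j=s-2jr+j^2$, which equals $(j'-j)^2$ at the point $(j'^2,j')$. For small $\delta$, define
$$
\ell_{j,i}=4^{-i}(i\delta-\nu_j)\quad(1\leqslant i\leqslant n),\qquad\varphi_j=\delta\,4^{-2n-1-j}\,(j+\delta\nu_j-r).
$$
The walls are $\varphi_{-n}$ and all $-\nu_j$. For increasing $j$, the steps are $\ell_{j,1},\dots,\ell_{j,n}$, followed by $\varphi_{j+1}$ if $j<-1$. All coefficients on $r$ are negative.

After $i-1$ steps of stage $j$, the constraints include $\nu_j\geqslant(i-1)\delta$ and $r\geqslant j+\delta\nu_j$. Under these two constraints, the height is uniquely minimized where both are tight. This point tends to $(j^2,j)$ as $\delta\to0$. Hence $-\nu_{j'}$ and $\ell_{j',i'}$ for $j'\neq j$, as well as $\varphi_{j'}$ for $j'<j$, are negative there, and the point is feasible. If $i\leqslant n$, the values $\ell_{j,i'}=4^{-i'}(i'-i+1)\delta$ are largest for $i'=i$, and this value exceeds every $\varphi_{j'}$. If $i=n+1$, the only positive steps are $\varphi_{j'}$ for $j'>j$. Their values are asymptotically proportional to $4^{-j'}(j'-j)$, which is largest for $j'=j+1$.

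\emph{From $k$ to $k+1$.} Take a staircase in $\rb^k$, with its steps scaled by a common factor so that $\ell_t(\xi_t)\geqslant1$. Write points of $\rb^{k+1}$ as $(x,r)$, with $x=(x',s,w)\in\rb^{k-2}\times\rb\times\rb$. For $j=1,\dots,n$, let $q_j=(0,4^{-j},16^{-j})$ and
$$
\nu_j(x)=w-2\cdot4^{-j}s+16^{-j},\quad\varphi_j(x)=4^{-j}\nu_j(x)-2\cdot64^{-j},\quad\Psi_j(x)=\Big(\frac{x'}{\delta},\frac{s-4^{-j}}{\delta},\frac{\nu_j(x)}{\delta^2}\Big).
$$
Copy $j$ of a wall or step $\ell$ is the wall or step $\ell(\Psi_j(x))+\varphi_j(x)-r$. We add the wall $\varphi_1-r$, list the copies in order, and insert the step $\varphi_{j+1}-r$ between copies $j$ and $j+1$. All coefficients on $r$ equal $-1$.

After $t-1$ steps of copy $j$, consider $x=\Psi_j^{-1}(\xi_t)$ and $r=\varphi_j(x)$. Up to a constant, $\varphi_j$ is $4^{-j}\delta^2$ times the height of $\Psi_j$. By Eq.~(\ref{eq:pen}), this point uniquely minimizes $r$ under $r\geqslant\varphi_j$ and the current constraints of copy $j$.

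As $\delta\to0$, we have $x\to q_j$. For $i\neq j$, we have $\nu_i(q_j)>0$, so the height of $\Psi_i(x)$ grows like $\delta^{-2}$, while its other coordinates are $O(\delta^{-1})$. All functions of the other copies thus tend to $-\infty$. Next, $\varphi_i(q_j)=64^{-i}[(4^{i-j}-1)^2-2]$. This is less than $\varphi_j(q_j)=-2\cdot64^{-j}$ for $i<j$, equals $7\cdot64^{-j-1}$ for $i=j+1$, and is less than $4\cdot64^{-j-1}$ for $i>j+1$. The point is therefore feasible. Among the functions $\varphi_i-r$, the largest is $\varphi_{j+1}-r$ (if $j<n$), with a value in $(0,1)$. Hence the most violated step is the copy of $\ell_t$ until copy $j$ is exhausted, and then it is $\varphi_{j+1}-r$. The length has been multiplied by at least $n$.
\end{proof}

\paragraph{Atoms of the minimizing player}
Take a monic staircase in $\rb^{p+1}$ of length $T\geqslant n^{p+1}$. Write its functions as $\psi(y)-r$ and its points as $(y_t,r_t)$. Each $\psi(y)=-v^\top y-c$ is the score of an atom $(v,c)$, and we let $h$ be the convex envelope of these atoms. Those that come from walls are stored initially.

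The points $y_1,\dots,y_T$ are distinct: if $y_t=y_{t'}$ with $t<t'$, then $r_{t'}\geqslant\psi_t(y_t)>\psi_{t'}(y_{t'})>r_{t'}$. Since $p\geqslant2$, we can translate the staircase by an integer vector with entries at most $T^2$, so that the origin lies on no line through two of these points. Rounding $y_t/\|y_t\|$ to $O(n)$ bits then gives points $q_t$ with $y_t^\top(q_t-q_s)>0$ for all $s\neq t$.

\paragraph{Atoms of the maximizing player}
Take a second staircase, in $\rb^p$, of length $T'\geqslant n^p$, with steps $\ell_i$ and points $\xi_i$. Scale its steps so that $\theta\,\ell_i(\xi_i)>\psi_t(y_t)-r_t$ for all $i\leqslant T'$ and $t\leqslant T$. Let
$$
\Psi_t(x)=\big(U_t(x-q_t)/\delta,\ y_t^\top(q_t-x)/\delta^2\big),
$$
where $U_t$ selects $p-1$ coordinates in such a way that $\Psi_t$ is bijective. Choose $\delta$ small, and then $\sigma>0$ small. Let $f$ be the maximum of $0$ and of the cuts $x\mapsto\ell(\Psi_t(x/\sigma))$, over all walls and steps $\ell$ and all $t\leqslant T$. We call the cuts with a given $t$ \emph{copy $t$}. The cut $0$ and all copies of walls are stored initially.

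\paragraph{The run}
Let $t\leqslant T$ and $i\leqslant T'+1$. Suppose that the atoms added so far are $\psi_1,\dots,\psi_{t-1}$, all steps of the copies before $t$, and the first $i-1$ steps of copy $t$. We claim that the equilibrium means are uniquely given by $x=\sigma\Psi_t^{-1}(\xi_i)$ and $y_t$.

As in Lemma~\ref{lemma:stair}, all cuts of the other copies are negative at $x$ when $\delta$ is small. Let $F$ be the maximum of the stored cuts. Up to a constant, $-y_t^\top x'$ is $\sigma\delta^2$ times the height of $\Psi_t(x'/\sigma)$. By Eq.~(\ref{eq:pen}), $x$ is therefore the unique minimizer of $x'\mapsto F(x')-y_t^\top x'$.

Let $H$ be the maximum of the stored functions $\psi$. It is polyhedral and has the unique minimizer $y_t$, so $0$ is interior to $\partial H(y_t)$. For small $\sigma$, the point $y_t$ is thus also the unique minimizer of $y\mapsto H(y)+x^\top y$.

These two statements give $y_t\in\partial F(x)$ and $-x\in\partial H(y_t)$, which are the equilibrium conditions. They also give uniqueness, because saddle points are interchangeable. This proves the claim.

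The minimizing player's best response is $\psi_t$, with gain $\psi_t(y_t)-r_t\geqslant2^{-O(n)}$. The maximizing player's best response is step $i$ of copy $t$, with gain $\ell_i(\xi_i)$, if $i\leqslant T'$. It has zero gain if $i=T'+1$. By our scaling, the selective rule must store the steps of copy $t$ one at a time, and only then $\psi_t$. It therefore makes at least $TT'\geqslant n^{2p+1}$ iterations with $\Gamma_t\geqslant2^{-O(n)}$.

All atoms have norm at most some $\rho=2^{O(n)}$. Dividing their vectors by $\rho$ and their costs by $\rho^2$ gives a normalized game with the same run, in which $\Gamma_t>2^{-c''n}$ for a constant $c''$. Taking $n=\lfloor\log_2(1/\eps)/c''\rfloor$ proves Prop.~\ref{prop:tight}.

\end{document}
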